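# Flatness Is Hardness: Noise-Contrastive Estimation Is Optimal Among Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation (NCE) fits an unnormalized model by classifying data against noise. When the two are far apart, its loss is nearly flat, and much work has sought a better loss or optimizer. We prove that this flatness reflects the computational hardness of the learning problem itself. For every exponential family, the NCE landscape determines what polynomial-time algorithms can learn from data and noise samples, in the worst case over descriptions of the family, even when they are given the description in full. The excess loss is their optimal error exponent, and its inverse Hessian is their optimal asymptotic covariance. The only assumption is $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and it is necessary. Under a standard cryptographic assumption, our finite-sample lower bound extends to any polynomial number of samples. The same assumption rules out polynomial-time learning of a nearly Gaussian one-parameter family, even with unlimited uniform noise.

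## 1 Introduction

Maximum likelihood estimation (MLE) requires a partition function, which is often intractable. Noise-contrastive estimation avoids it by training a classifier to separate the data distribution $P_*$ from a noise distribution $Q$ (Gutmann and Hyvärinen, 2012). The method degrades badly when $P_*$ and $Q$ barely overlap, a problem known as the density chasm (Rhodes et al., 2020).

Liu et al. (2021) asked whether this difficulty is statistical or algorithmic. They showed that for two unit Gaussians at distance $R$, the NCE loss is flat at scale $e^{-R^2/8}$, so gradient descent needs exponentially many steps. They also proved that normalized gradient descent on an exponential loss, eNCE, needs only polynomially many steps when it is given population gradients. Other remedies adapt the noise or insert intermediate distributions (Gao et al., 2020; Rhodes et al., 2020).

This leaves the main question open: is a flat landscape a fault of NCE, or a feature of the learning problem? MLE is unaffected by the chasm, so any obstruction that applies to all methods must be computational.

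We prove that there is such an obstruction and that the NCE loss measures it exactly. Let $\Delta(\theta)$ be the excess NCE loss, $A$ the log partition function, and $\pi$ the fraction of samples that are data. In the worst case over descriptions of a family, the limits of inference are as follows.

| | Unrestricted algorithms | Efficient algorithms |
|---|---|---|
| Error exponent for rejecting $\theta$ | $\pi\,\mathrm{KL}(P_*\Vert P_\theta)$ | $\Delta(\theta)$ |
| Asymptotic covariance | $(\pi\nabla^2A(\theta_*))^{-1}$ | $(\nabla^2\Delta(\theta_*))^{-1}$ |
| Attained by | MLE | NCE |

Our algorithms receive circuits for the base measure and the sufficient statistics. They may therefore choose new noise, change the loss, run Markov chains, or inspect the circuits directly. The proof describes the family in a way that hides its base measure from all such algorithms, while leaving its likelihood and its NCE landscape unchanged.

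### 1.1 Related Work

Earlier lower bounds for NCE concern particular estimators. Lee et al. (2022) proved that Gaussian noise can make its asymptotic variance exponentially large. Chehab et al. (2023) proved a similar bound for normalizing constants, and showed that annealing helps if one has exact samples from the intermediate distributions. Ryu et al. (2024) analyzed a broad class of NCE variants. Block and Shetty (2026) and Micaletto (2026) gave information-theoretic bounds for estimating normalizing constants. Information-theoretic arguments cannot separate our algorithms from MLE, since they are given the model.

On the computational side, recovering parameters from the mean of the sufficient statistics is NP-hard (Bresler et al., 2014; Montanari, 2015). So is evaluating the likelihood (Pabbaraju et al., 2023). Neither result precludes learning from full samples, and score matching does learn the family of Pabbaraju et al. Risteski and Vuong (2026) used signature schemes to show that learning to *sample* is hard. Shah et al. (2023) asked, for their class of exponential families, whether one estimator can be both computationally and asymptotically efficient. For families given by circuits, we show that it cannot, and we determine the exact loss.

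Our statistical tools are classical. When the base measure is *unknown*, logistic regression is semiparametrically efficient (Prentice and Pyke, 1979; Breslow et al., 2000), and Lemma 2.1 describes the least favourable submodel of that theory. Kong et al. (2003) proposed treating a known base measure as unknown in Monte Carlo integration. Our contribution is to prove that efficient algorithms are, in the worst case, forced to do so.

## 2 Preliminaries

**Exponential family.** Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le\omega\}$ with $\omega\ge1$. A *model* $M$ consists of Boolean circuits for a nonzero base measure $h:\{0,1\}^D\to\mathbb Z_{\ge0}$ and a dyadic-valued statistic $T:\{0,1\}^D\to\mathbb R^d$. It also includes a number $B\ge1$ with $\omega\|T(x)\|\le B$ for all $x$. Its *size* is the length of its description plus $B+\omega$. It defines

$$q(x)\propto h(x),\qquad p_\theta(x)=q(x)e^{\theta^\top T(x)-A(\theta)},\qquad A(\theta)=\log\mathbb E_Qe^{\theta^\top T}.$$

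The noise is $Q=P_0$ and the data distribution is $P_*=P_{\theta_*}$. A *sample of $M$ at $\theta$* consists of $n\ge1$ draws from $P_\theta$ and $m\ge1$ draws from $Q$, all independent. We write $N=n+m$ and $\pi=n/N$.

The *profile* of $M$ is the law of $T$ under $Q$. Two models are *equivalent* if their profiles are equal. Equivalent models have the same $A$, the same Fisher information, the same law of the MLE, and the same NCE and eNCE landscapes.

**The NCE objective.** For $\tau=(\theta,\alpha)$ put

$$\ell_\tau=\theta^\top T-\alpha,\qquad \eta_\tau=\frac{\pi e^{\ell_\tau}}{\pi e^{\ell_\tau}+1-\pi}.$$

Let $\tau_*=(\theta_*,A(\theta_*))$ and $\eta_*=\eta_{\tau_*}$.

**Definition 2.1 (NCE loss and excess loss).**

$$L(\tau)=-\pi\,\mathbb E_{P_*}\log\eta_\tau-(1-\pi)\,\mathbb E_Q\log(1-\eta_\tau),\qquad \Delta(\theta)=\min_\alpha L(\theta,\alpha)-L(\tau_*).$$

Liu et al. (2021) study the case $\pi=1/2$. The mixture $\bar p=\pi p_*+(1-\pi)q$ satisfies $\pi p_*=\bar p\,\eta_*$ and $(1-\pi)q=\bar p\,(1-\eta_*)$. Hence, writing $\mathrm{kl}$ for the binary KL divergence,

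$$L(\tau)-L(\tau_*)=\mathbb E_{\bar p}\,\mathrm{kl}(\eta_*,\eta_\tau),\qquad \partial_\alpha L(\tau)=\pi-\mathbb E_{\bar p}\,\eta_\tau.\tag{2.1}$$

The second identity shows that the minimizing $\alpha$ is unique and lies in $[-B,B]$.

Both $L$ and its empirical version $L_N$ are convex and $\beta$-smooth, with $\beta=(1+B^2)/4$. The *NCE estimator* minimizes $L_N$ over $\Theta\times[-B,B]$ to accuracy $N^{-2}$. Projected gradient descent computes it in polynomial time.

The excess loss is also a divergence between two learning problems.

**Lemma 2.1 (Twin problem).** *Fix $\theta'\in\Theta$, let $\alpha'$ minimize $L(\theta',\cdot)$, and put $\eta'=\eta_{(\theta',\alpha')}$. Then*

$$p'=\bar p\,\eta'/\pi,\qquad q'=\bar p\,(1-\eta')/(1-\pi)$$

*are probability distributions with $p'\propto q'e^{\theta'^\top T}$, and*

$$\mathrm{KL}\big(P_*^n\times Q^m\,\Vert\,P'^n\times Q'^m\big)=N\Delta(\theta').$$

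*Proof.* By (2.1), $\mathbb E_{\bar p}\eta'=\pi$, so $p'$ and $q'$ sum to one. Their ratio is $e^{\theta'^\top T-\alpha'}$. Finally, $p_*/p'=\eta_*/\eta'$ and $q/q'=(1-\eta_*)/(1-\eta')$. Take expected logarithms and compare with Definition 2.1. ∎

We call $(P',Q')$ the *twin at $\theta'$*. Its base measure is $hw$, where $w=(1-\eta')/(1-\eta_*)\in[e^{-4B},e^{4B}]$.

**Efficient algorithms.** An algorithm receives a model and a sample of it. It is *efficient* if it is computed by randomized circuits of size polynomial in $N$ and the size of the model. This includes all randomized polynomial-time algorithms. The *advantage* of a circuit on two distributions is the absolute difference of its acceptance probabilities. In hybrid arguments we fix all randomness that is independent of the challenge, so it need not be efficiently samplable.

Each lower bound uses just one of the following assumptions.

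**Assumption 2.1.** $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

**Assumption 2.2 (Subgroup decision; Boneh et al., 2005).** On input $1^\lambda$, a polynomial-time generator produces distinct primes $r_1,r_2$, cyclic groups $G,G_T$ of order $r=r_1r_2$, a generator $g$ of $G$, and a bilinear map $\mathbf e:G\times G\to G_T$ such that $\mathbf e(g,g)$ generates $G_T$. Elements have unique encodings. Membership, the group operations and $\mathbf e$ are computable in polynomial time. Given $(r,G,G_T,\mathbf e,g)$, polynomial-size circuits have advantage $\lambda^{-\omega(1)}$ in distinguishing $g^\sigma$ from $g^{r_1\sigma}$, for a uniform unit $\sigma$ modulo $r$.

**Assumption 2.3 (Strong exponential time hypothesis for circuits).** For every $\varepsilon>0$ there is a $c$ such that, for infinitely many $k$, no circuit of size $2^{(1-\varepsilon)k}$ decides satisfiability of $k$-input circuits of description length $k^c$.

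## 3 Overview of results

**Flatness implies hardness:** Take any model and any $\theta'$ with $\Delta(\theta')\ll1/N$. There is an equivalent model on which efficient algorithms cannot rule out $\theta'$ (Theorem 4.1). In particular, a lower bound for plain gradient descent on the NCE loss yields a lower bound for every efficient algorithm (Corollary 4.1).

**NCE attains the computational limit:** The NCE estimator finds a parameter with excess loss $\tilde O(dB/N)$. Asymptotically, the upper and lower bounds agree exactly, both for testing (Theorem 5.1) and for estimation (Theorem 5.2).

**Unlimited noise does not close the chasm:** The results above count noise samples as a resource. For a version of the Gaussian example, we also treat uniform noise that the algorithm can generate for itself. Polynomial-time learning remains impossible, and the running time $e^{(1+o(1))R^2/2}$ of NCE has the optimal exponent (Theorem 6.1).

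## 4 Flatness of the NCE loss implies hardness

We treat two regimes together. Given an exponent $c$, we say that a statement holds *for admissible $(\lambda,N)$* if:

- under Assumption 2.1, it holds for infinitely many $\lambda$ and all $N\le\lambda$;
- under Assumption 2.2, it holds for all large $\lambda$ and all $N\le\lambda^c$.

**Theorem 4.1 (Lower bound for all efficient algorithms).** *There is a constant $C$ such that, for every $c$, the following holds for admissible $(\lambda,N)$. Let $M$ be any model of size at most $\lambda$, and let $\theta_*,\theta'\in\Theta$. For every circuit $\mathcal D$ of size $\lambda^c$, there are models $M_0,M_1$ of size at most $\lambda^C$, with $M_0$ equivalent to $M$, such that*

$$\Pr_{M_0,\theta_*}[\mathcal D=1]-\Pr_{M_1,\theta'}[\mathcal D=1]\ \le\ \sqrt{N\Delta(\theta')/2}+2/\lambda.$$

*Here $\mathcal D$ receives the indicated model and a sample of it at the indicated parameter.*

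Since $C$ does not depend on $c$, the theorem covers every efficient algorithm. When $N\Delta(\theta')$ is small, an algorithm that usually rejects $\theta'$ on $M_0$ also usually rejects it on $M_1$, where $\theta'$ is correct. The second model must be allowed a different profile, because an algorithm designed for one known profile could have $A$ built in.

The theorem rests on the following lemma. It says that the description of a model can be simulated from the sample alone.

**Lemma 4.1 (Simulation).** *There is a constant $C$ such that, for every $c$, the following holds for admissible $(\lambda,N)$. Let $M$ have size at most $\lambda$. Let $\theta_0=\theta_*$ and $\theta_1,\dots,\theta_J\in\Theta$, with $J\le\lambda$, and let $(P'_j,Q'_j)$ be the twin at $\theta_j$. There are random models $M_0,\dots,M_J$ of size at most $\lambda^C$, and one randomized map $\mathrm{Sim}$, such that:*

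1. *$M_0$ is equivalent to $M$. The profile of $M_j$ is pointwise within a factor $1+1/\lambda$ of the law of $T$ under $Q'_j$.*
2. *For each $j$, circuits of size $\lambda^c$ have advantage at most $1/\lambda$ in distinguishing*

$$(M_j,\ \text{a sample of }M_j\text{ at }\theta_j)\quad\text{from}\quad\mathrm{Sim}(X_j),\qquad X_j\sim (P'_j)^n\times (Q'_j)^m.$$

*Proof of Theorem 4.1.* Apply the lemma with $J=1$ and $\theta_1=\theta'$. The twin at $\theta_*$ is $(P_*,Q)$. By Lemma 2.1 and Pinsker's inequality, $\mathrm{Sim}(X_0)$ and $\mathrm{Sim}(X_1)$ are within $\sqrt{N\Delta(\theta')/2}$ in total variation. The claimed inequality therefore holds on average over $M_0$ and $M_1$. Fix realizations for which it holds. ∎

**Corollary 4.1 (Gradient descent is optimal up to polynomial factors).** *Run projected gradient descent on $L$ over $\Theta\times[-B,B]$, starting at $0$ with step size $1/\beta$. Let $(\theta_t,\alpha_t)$ be the $t$-th iterate. For $\theta'=\theta_t$, the bound in Theorem 4.1 is at most $\frac12\|\tau_*\|\sqrt{\beta N/t}+2/\lambda$.*

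*Proof.* The standard rate for smooth convex minimization gives $\Delta(\theta_t)\le\beta\|\tau_*\|^2/(2t)$ (Beck and Teboulle, 2009, Theorem 3.1). ∎

So if gradient descent is still far from $\theta_*$ after $t\gg\beta\|\tau_*\|^2N$ steps, then every efficient estimator with $N$ samples is inaccurate on $M_0$ or on $M_1$.

### 4.1 Sets of hidden size

To prove Lemma 4.1, we need sets whose size cannot be inferred from a membership test and random elements.

**Definition 4.1 (Gadget).** An *$(a,b)$-gadget* is a pair of distributions, called modes $0$ and $1$. Each produces a positive integer $\kappa$ and a description of a set $S\subseteq\{0,1\}^l$, from which a membership circuit can be built in polynomial time. In mode $0$ we have $|S|=\kappa a$, and in mode $1$ we have $|S|=\kappa b$. The gadget is *$(s,N,\varepsilon)$-hiding* if circuits of size $s$ have advantage at most $\varepsilon$ in distinguishing the modes, given $\kappa$, the description, and $N$ independent uniform elements of $S$.

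**Lemma 4.2 (Gadgets from worst-case hardness).** *There is a constant $C_0$ with the following property. Suppose no circuit of size $s\varepsilon^{-2}K^{C_0}$ decides satisfiability of $k$-input circuits of description length $K\ge k$. Then for all positive integers $a<b$, $\kappa$ and $N$, there is an $(a,b)$-gadget of size $\mathrm{poly}(\kappa bK)$, with $l=k+\lceil\log_2\kappa b\rceil$, that is $(s,N,N^2/\kappa+\kappa b\varepsilon)$-hiding.*

**Lemma 4.3 (Succinct gadgets).** *Under Assumption 2.2, for each $0\le i\le\lambda$ there is a $(2^i,2^i+1)$-gadget whose size is a fixed polynomial in $\lambda$. For every $c$ and all large $\lambda$, these gadgets are $(\lambda^c,\lambda^c,\lambda^{-c})$-hiding.*

The proofs are in Appendices A and B.

### 4.2 Proof of Lemma 4.1

We attach auxiliary coordinates $y$ to each $x$, and store the twin's weight in the number of valid choices of $y$.

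**Factoring the weights.** Let $w_j=q'_j/q$. It is an explicit function of $T(x)$ with values in $[e^{-4\lambda},e^{4\lambda}]$. Hard-wire its parameters to polynomially many bits, rescale by a constant, and round. This gives a positive integer function $W_j$ that is proportional to $w_j$ up to relative error $2^{-\lambda}$. It has a circuit of size $\lambda^{k_0}$, for an absolute constant $k_0$, and in particular $W_j<2^{\lambda^{k_0}}$.

Set $I=\lceil3\log_2\lambda\rceil$ under Assumption 2.1, and $I=\lambda$ under Assumption 2.2. Let $(\rho_g)$ be the sequence consisting of $\lambda^{k_0}$ copies of $2$, followed by $1+2^{-1},\dots,1+2^{-I}$. Each term has the form $\rho_g=b_g/a_g$ with $(a_g,b_g)=(2^i,2^i+1)$.

Start from $W_j(x)$ and go through this sequence, dividing by $\rho_g$ whenever the quotient is at least $1$. Let $z_{jg}(x)\in\{0,1\}$ record whether we divided. After the copies of $2$, the remainder lies in $[1,2)$. Since $(1+2^{-i})^2\ge1+2^{-(i-1)}$, induction shows that it lies in $[1,1+2^{-i})$ after the term $1+2^{-i}$. Therefore

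$$\tilde w_j(x):=\prod_g\rho_g^{\,z_{jg}(x)}$$

is proportional to $w_j(x)$ up to relative error $O(2^{-I})$.

**The models.** For every $j\ge1$ and every $g$, take an independent $(a_g,b_g)$-gadget $(\kappa_{jg},S_{jg})$. On pairs $(x,y)$ with $y=(y_{jg})$, use the statistic $T(x)$ and the base measure

$$h^+(x,y)=h(x)\prod_{j,g}\begin{cases}\mathbf 1[y_{jg}\in S_{jg}],& z_{jg}(x)=1,\\ \kappa_{jg}\,a_g\,\mathbf 1[y_{jg}=0],& z_{jg}(x)=0.\end{cases}$$

In $M_0$, all gadgets are in mode $0$. In $M_j$, the gadgets with first index $j$ are in mode $1$ and the others are in mode $0$. With $\tilde w_0=1$, the base measure of $M_j$ satisfies

$$\sum_yh^+(x,y)=\Big(\prod_{j',g}\kappa_{j'g}\,a_g\Big)\,h(x)\,\tilde w_j(x).$$

This proves item 1.

**The simulator.** Given $x$, the law of $y$ does not depend on $\theta$. Its blocks are independent, and $y_{jg}$ is uniform on $S_{jg}$ if $z_{jg}(x)=1$ and zero otherwise. On input $x_1,\dots,x_N$, the map $\mathrm{Sim}$ draws $M_0$, extends each $x_i$ by this conditional law, and outputs $M_0$ with the extended sample.

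Fix $x_1,\dots,x_N$. To pass from $M_0$ to $M_j$, switch the modes of at most $2\lambda^{k_0}$ gadgets, one at a time. A circuit of size $\lambda^c$ that detects one switch gives a circuit of size $\lambda^{c'}$ that attacks the corresponding gadget, where $c'$ depends only on $c$.

We can make every gadget $(\lambda^{c'},N,4\lambda^{-k_0-2})$-hiding:

- Under Assumption 2.2, use Lemma 4.3.
- Under Assumption 2.1, use Lemma 4.2 with $k=K=\lambda$, $s=\lambda^{c'}$, $\kappa=\lambda^{k_0+4}$ and $\varepsilon=\lambda^{-2k_0-9}$. Its hypothesis holds for infinitely many $\lambda$, and $b_g\le3\lambda^3$.

In both cases the size of the models is a polynomial in $\lambda$ that does not depend on $c$. The total advantage is at most $8\lambda^{-2}$.

Finally, average over $x_1,\dots,x_N$. Their law under $M_j$ at $\theta_j$ is within $O(N2^{-I})=O(\lambda^{-2})$ of $(P'_j)^n\times(Q'_j)^m$ in total variation. For large $\lambda$, the two errors sum to at most $1/\lambda$. This proves item 2. ∎

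## 5 NCE attains the computational limit

We now show that the bounds of Section 4 cannot be improved. The finite-sample counterpart of Theorem 4.1 follows from a standard covering argument, given in Appendix C.

**Proposition 5.1.** *On every model, with probability at least $1-\delta$, the NCE estimator satisfies*

$$\Delta(\hat\theta)\le\frac{13B}{N}\Big((d+1)\log(5BN)+\log\frac1\delta+1\Big).$$

Thus NCE rules out every parameter whose excess loss is well above $dB/N$, while no efficient algorithm can always rule out one whose excess loss is well below $1/N$.

The gap disappears as $N\to\infty$. For the rest of this section, fix a model $M$ with $\mathrm{Cov}_Q(T)\succ0$, an interior point $\theta_*$ of $\Theta$, and a rational $\pi\in(0,1)$.

### 5.1 The excess loss is the optimal error exponent

Fix $\theta'\ne\theta_*$. We say that a test *has exponent $r$* if both of the following hold:

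- On every model, it rejects a sample at $\theta'$ with probability at most $e^{-rN}$.
- It rejects a sample at $\theta_*$ with probability tending to $1$, uniformly over models equivalent to $M$.

**Theorem 5.1 (Stein's lemma for efficient tests).** *The supremum of the exponents of efficient tests is*

$$\begin{cases}\Delta(\theta')&\text{if }\mathsf{NP}\not\subseteq\mathsf{P/poly},\\ \pi\,\mathrm{KL}(P_*\Vert P_{\theta'})&\text{if }\mathsf{NP}\subseteq\mathsf{P/poly}.\end{cases}$$

*The second value is strictly larger than the first. Thresholding the empirical NCE loss achieves every exponent below $\Delta(\theta')$.*

So NCE is optimal if and only if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. The proof uses one moment bound.

**Lemma 5.1.** *On any model with true parameter $\tau_0$, for every $\tau$ and every $s\in(0,1]$,*

$$\mathbb E\,e^{-sN(L_N(\tau)-L_N(\tau_0))}\le\Big(\mathbb E_{\bar p}\big[\eta_{\tau_0}^{1-s}\eta_\tau^s+(1-\eta_{\tau_0})^{1-s}(1-\eta_\tau)^s\big]\Big)^N,$$

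*where $\bar p$ is that model's mixture of data and noise.*

*Proof.* By independence, the left side equals $u^nv^m$. Here $u$ is the mean of $(\eta_\tau/\eta_{\tau_0})^s$ under the data, and $v$ is the mean of $((1-\eta_\tau)/(1-\eta_{\tau_0}))^s$ under the noise. By the AM–GM inequality, $u^nv^m\le(\pi u+(1-\pi)v)^N$, which is the right side. ∎

*Proof of Theorem 5.1.* **The NCE test.** Let $r<\Delta(\theta')$, and hard-wire the vector $\tau_*$ of $M$. Following the idea of universal inference (Wasserman et al., 2020), consider

$$V=\min_\alpha L_N(\theta',\alpha)-L_N(\tau_*).$$

Compute a lower bound on $V$ with error at most $1/N$, and reject if it is at least $r$.

On any model with true parameter $\tau_0=(\theta',\alpha_0)$, we have $V\le L_N(\tau_0)-L_N(\tau_*)$. Lemma 5.1 with $s=1$ gives $\mathbb Ee^{NV}\le1$, so the test rejects with probability at most $e^{-rN}$. At $\theta_*$, the law of $V$ is the same on all models equivalent to $M$, and $V\to\Delta(\theta')$ in probability by the uniform law of large numbers.

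**Optimality under Assumption 2.1.** Suppose an efficient test has exponent $r$. For each $N$, apply Lemma 4.1 with $\theta_1=\theta'$ and an admissible $\lambda$ exceeding $N$, $e^{rN}$ and the size of $M$. Compose the test with $\mathrm{Sim}$. The result rejects $X_0$ with probability $1-o(1)$, and rejects $X_1$ with probability at most $2e^{-rN}$.

Fix $\varepsilon>0$. By Lemma 2.1 and the law of large numbers, the log likelihood ratio of the two laws, evaluated at $X_0$, is at most $N(\Delta(\theta')+\varepsilon)$ with probability $1-o(1)$. Changing measure on this event gives

$$2e^{-rN}\ge(1-o(1))\,e^{-N(\Delta(\theta')+\varepsilon)}.$$

Hence $r\le\Delta(\theta')$.

**The case $\mathsf{NP}\subseteq\mathsf{P/poly}$.** With an NP oracle, the number of satisfying assignments of a circuit can be approximated within a factor $1+\varepsilon$ in randomized polynomial time (Stockmeyer, 1983). Scale and round the terms $h(x)e^{\theta^\top T(x)}$ to integers, so that their sum is such a count. It follows that polynomial-size circuits compute $A(\theta_*)-A(\theta')$ to any fixed accuracy on every model. The likelihood ratio test then achieves every exponent below $\pi\,\mathrm{KL}(P_*\Vert P_{\theta'})$. The change of measure above, applied on $M$ itself, shows that no test does better.

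For the strict inequality, apply the chain rule for KL to the joint law of a point and its label:

$$\pi\,\mathrm{KL}(P_*\Vert P_{\theta'})=\mathrm{KL}\big(\bar p\,\Vert\,\pi p_{\theta'}+(1-\pi)q\big)+L(\theta',A(\theta'))-L(\tau_*)>\Delta(\theta').\qquad∎$$

### 5.2 The inverse Hessian is the optimal covariance

Let $\mathcal N_\varepsilon$ be the set of pairs $(M',\theta)$ such that $\|\theta-\theta_*\|\le\varepsilon$ and the profile of $M'$ is pointwise within a factor $1+\varepsilon$ of that of $M$. For $v\in\mathbb R^d$, define the local minimax risk

$$\mathcal R_v(\hat\theta)=\lim_{\varepsilon\to0}\ \liminf_{N\to\infty}\ \sup_{(M',\theta)\in\mathcal N_\varepsilon}N\,\mathbb E_{M',\theta}\big(v^\top(\hat\theta-\theta)\big)^2.$$

**Theorem 5.2 (Cramér–Rao bound for efficient estimators).** *Let $\Sigma=(\nabla^2\Delta(\theta_*))^{-1}$. Under Assumption 2.1, every efficient estimator satisfies $\mathcal R_v(\hat\theta)\ge v^\top\Sigma v$ for all $v$. The NCE estimator attains equality. Under Assumption 2.2, the lower bound holds even if the supremum is restricted to models of size at most $N^\gamma$, for any fixed $\gamma>0$.*

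*Proof.* Put $\bar T=(T,-1)$ and

$$H=\nabla^2L(\tau_*)=\mathbb E_{\bar p}\,[\eta_*(1-\eta_*)\bar T\bar T^\top]\succ0.$$

Then $\nabla^2\Delta(\theta_*)$ is a Schur complement of $H$, so $\Sigma$ is the $\theta$-block of $H^{-1}$.

**Lower bound.** By the implicit function theorem, the twins form a smooth family indexed by $\theta$, with a common finite support. By Lemma 2.1, the Fisher information of the sample at $\theta_*$ in this family is $N\Sigma^{-1}$. Since $\pi$ is rational, the sample splits into i.i.d. blocks.

Fix $K>0$ and let $f(z)=\min\{K,(v^\top z)^2\}$. Write $\theta_u=\theta_*+u/\sqrt N$, and let $\mathbb E_u$ denote expectation under the twin at $\theta_u$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that every sequence of estimators $\tilde\theta$ satisfies

$$\sup_{U\text{ finite}}\ \liminf_N\ \max_{u\in U}\ \mathbb E_u f\big(\sqrt N(\tilde\theta-\theta_u)\big)\ \ge\ \mathbb Ef(Z),\qquad Z\sim\mathcal N(0,\Sigma).$$

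Let $U_N$ be the grid of mesh $1/\log N$ in the ball of radius $\log N$. Rounding a fixed $u$ to $U_N$ changes the law of the sample by $o(1)$ in total variation, and $f$ is bounded and Lipschitz. Hence

$$\liminf_N\ \max_{u\in U_N}\ \mathbb E_uf\big(\sqrt N(\tilde\theta-\theta_u)\big)\ge\mathbb Ef(Z).\tag{5.1}$$

Apply Lemma 4.1 to the parameters $\theta_u$ with $u\in U_N$. Under Assumption 2.1, choose an admissible $\lambda\ge N$. Under Assumption 2.2, choose $\lambda=\lfloor N^{\gamma/C}\rfloor$. In both cases $|U_N|\le\lambda$ for large $N$.

Given an efficient estimator $\hat\theta$, use $\tilde\theta=\hat\theta\circ\mathrm{Sim}$ in (5.1). A polynomial-size circuit can run $\hat\theta$ and accept with probability $f(\sqrt N(\hat\theta-\theta_u))/K$, up to error $1/\lambda$. By item 2 of the lemma, the expected loss of $\hat\theta$ on $(M_u,\theta_u)$ is therefore within $O(K/\lambda)$ of the corresponding term in (5.1). By item 1, every realization of $(M_u,\theta_u)$ lies in $\mathcal N_\varepsilon$ for large $N$. Thus $\mathcal R_v(\hat\theta)\ge\mathbb Ef(Z)$. Let $K\to\infty$.

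**Attainment.** The loss $L_N$ depends only on the two empirical laws of $T$, which live on a fixed finite set. Near the true laws, its minimizer is a smooth function of them, and the optimization error in $\hat\theta$ is $O(1/N)$. For small $\varepsilon$, the empirical laws leave this neighbourhood with exponentially small probability, uniformly over $\mathcal N_\varepsilon$.

Since $\Theta$ is bounded, the delta method gives the limiting risk uniformly over $\mathcal N_\varepsilon$, and this limit is continuous in the profile and in $\theta$. It remains to evaluate it at $(M,\theta_*)$. With $e_\alpha$ the last coordinate vector, a direct calculation gives

$$N\,\mathrm{Cov}(\nabla L_N(\tau_*))=H-\frac{He_\alpha e_\alpha^\top H}{\pi(1-\pi)}.$$

The limiting covariance of $\hat\tau$ is therefore $H^{-1}-e_\alpha e_\alpha^\top/(\pi(1-\pi))$, whose $\theta$-block is $\Sigma$. ∎

## 6 Gaussian mean estimation with unlimited noise

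We return to the example of Liu et al. (2021), with $T$ playing the role of the Gaussian observation. Now $h\equiv1$, so $p_\theta\propto e^{\theta T(x)}$ and the noise is uniform on the cube. The algorithm knows the noise density and can sample from it freely.

Let $R$ be a large integer, let $\Theta=[-2R,2R]$, and let $\gamma(t)\propto e^{-t^2/2}$ be a probability distribution on the integers $|t|\le3R$. Define $\mathcal G_R$ as the set of instances $(M,\theta_*)$ with $h\equiv1$ and $B=6R^2$ such that, for some $b\in\{0,1\}$ and some integer $t_0\in[R/2,R]$:

- the profile is within a factor $2$ of $\gamma(t)w(t)^b$, where $w(t)=4^{\max\{t-t_0,0\}}$;
- $\theta_*=R-b\log4$.

An algorithm *solves* an instance if it estimates $\theta_*$ within $1/2$ with probability at least $2/3$.

These instances are statistically easy. For $\theta\in\Theta$, the probability $P_\theta(T=t)$ lies between constant multiples of $e^{-(t-\theta)^2/2}4^{-|t-\theta|}$ and $e^{-(t-\theta)^2/2}4^{|t-\theta|}$. So $A''$ lies between two positive absolute constants on $\Theta$, and by Chebyshev's inequality the MLE needs $O(1)$ samples.

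Moreover, $\mathbb E_\theta[\bar T\bar T^\top]$ has determinant $A''(\theta)$, and $|T|\le3R$. The regularity assumptions behind the eNCE guarantee of Liu et al. therefore hold with constants polynomial in $R$.

**Theorem 6.1 (The cost of crossing the chasm).**

1. *Under Assumption 2.2, there is a constant $C$ such that no efficient algorithm with $\mathrm{poly}(R)$ samples solves all instances in $\mathcal G_R$ of size at most $R^C$ for all large $R$.*
2. *Under Assumption 2.3, for every $\varepsilon\in(0,1)$ there is a $\xi>0$ with the following property. For infinitely many $R$, no circuit of size $e^{(1-\varepsilon)R^2/2}$ with at most $e^{\xi^2R^2/4}$ data samples solves all instances in $\mathcal G_R$ of size at most $e^{\varepsilon R^2}$.*
3. *NCE solves every instance in $\mathcal G_R$ with $O(R^4)$ data samples and $e^{R^2/2+O(R)}$ operations and evaluations of $T$.*

By item 1, the polynomial iteration bound for population eNCE cannot be turned into a polynomial-time learning algorithm under the same assumptions. No other loss, optimizer or annealing scheme gives one either. We prove items 1 and 2 here, and item 3 in Appendix D.

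*Proof of items 1 and 2.* **A common reduction.** Suppose that for each integer $t\in(t_0,3R]$ we have a set $S_t\subseteq\{0,1\}^{l_t}$ and a known number $\rho_t$, such that $S_t$ has density $\rho_tw(t)^b$ in mode $b$. Suppose also that

$$\sum_{t>t_0}\gamma(t)/\rho_t=o(1).\tag{6.1}$$

Write $x=(u,y)$, where $u\in[0,1)$ has $10R^2$ bits and $y$ has $\max_tl_t$ bits. Choose disjoint intervals $I_t\subset[0,1)$ for $t\ne0$. Their lengths are $\gamma(t)$ for $t\le t_0$ and $\gamma(t)/\rho_t$ for $t>t_0$, rounded down to the grid. They fit by (6.1). Define

$$T(u,y)=\begin{cases}t,&u\in I_t\text{ and }t\le t_0,\\ t,&u\in I_t,\ t>t_0,\text{ and the first }l_t\text{ bits of }y\text{ lie in }S_t,\\0,&\text{otherwise.}\end{cases}$$

In mode $b$ the profile is $(1+o(1))\gamma(t)w(t)^b$, uniformly in $t$. With $\theta_*=R-b\log4$, we obtain an instance in $\mathcal G_R$.

Under $P_*$, the law of $T$ is proportional to $(1+o(1))e^{-(t-R)^2/2}4^{b\max\{t_0-t,0\}}$. Hence $P_*(T\le t_0)=O(e^{-(R-t_0)^2/2})$. Conditioned on $T>t_0$, the law of $T$ is proportional to $|I_t|\rho_te^{Rt}$ in both modes. Given $T=t>t_0$, the point $u$ is uniform in $I_t$, the prefix of $y$ is uniform in $S_t$, and the other bits are uniform.

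Consequently, given descriptions of the sets and $n$ uniform elements of each, we can produce the model and $n$ data samples without knowing $b$. The total variation error is $O(ne^{-(R-t_0)^2/2})$, which is $o(1)$ in both applications below. Noise samples are random bits. Comparing the output of a solver with $R-0.7$ then distinguishes the modes with advantage $1/3-o(1)$.

**Item 1.** Let $(\kappa,S)$ be the $(1,2)$-gadget of Lemma 4.3, padded so that $l\ge\lambda$. Take $R=8l$ and $t_0=4l$, and let $S_t$ be the Cartesian power $S^{2(t-t_0)}$. For $t>t_0$,

$$\rho_t=(\kappa2^{-l})^{2(t-t_0)}\ge4^{-lt},\qquad \gamma(t)\le e^{-2lt}.$$

So (6.1) holds. The size of the model is a fixed polynomial in $R$, and an efficient solver would contradict Lemma 4.3.

**Item 2.** Take $k$ and $K=k^c$ from Assumption 2.3, applied with $\varepsilon/4$. For a small $\xi>0$, let $R$ be the least integer with $2^k\le e^{(1-3\xi)R^2/2}$. Set

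$$t_0=\lfloor(1-\xi)R\rfloor,\quad n=\lfloor e^{\xi^2R^2/4}\rfloor,\quad\kappa=n^2R^2,\quad \varepsilon'=e^{-\xi^2R^2},\quad s=2e^{(1-\varepsilon)R^2/2}.$$

If $\xi$ is small and $k$ is large, then $s\varepsilon'^{-2}K^{C_0}\le2^{(1-\varepsilon/4)k}$. So Lemma 4.2 provides independent $(1,w(t))$-gadgets $S_t$, with $\rho_t\ge2^{-k-1}/w(t)$. The sum in (6.1) is at most $e^{-\xi R^2/2+O(R)}$.

By a hybrid argument over $t$, circuits of size $s$ have advantage at most

$$3R\,\big(R^{-2}+\kappa\,4^{3R}\varepsilon'\big)=o(1).$$

The model and the reduction both have size $e^{O(\xi^2R^2)}$. For small $\xi$, a solver would therefore give a circuit of size $s$ with advantage $1/3-o(1)$, a contradiction. ∎

## 7 Conclusion and Discussions

We have shown that the NCE loss plays the same role for efficient algorithms that the likelihood plays for unrestricted ones. This answers the question of Liu et al. (2021) in the worst case. The difficulty caused by distant noise is computational, no general-purpose method avoids it, and the landscape they studied measures it exactly.

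The results have two limitations. First, the hard descriptions are artificial, and our theorems do not prevent a method from exploiting additional structure in a particular model. They do show that a guarantee improving on NCE must use such structure, or knowledge of the profile that excludes the twins. Second, the exact constants in Section 5 treat noise samples as the resource. We obtained tight running-time bounds with freely generated noise only for the Gaussian example, and extending them to every profile remains open.

## Appendix

Appendices A and B construct the gadgets of Section 4.1. Appendices C and D prove the remaining guarantees for NCE.

## A Proof of Lemma 4.2 (gadgets from worst-case hardness)

**Two indistinguishable distributions.** We use the isolation theorem of Valiant and Vazirani (1986). By adding random affine constraints, it maps a $k$-input circuit of length $K$ to a $k$-input circuit of length $K'=\mathrm{poly}(K)$. An unsatisfiable circuit stays unsatisfiable. A satisfiable one becomes uniquely satisfiable with probability $\Omega(1/k)$.

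We combine this with the minimax argument familiar from hard-core lemmas (Impagliazzo, 1995). One player picks a uniquely satisfiable $\varphi$ and an unsatisfiable $\psi$, both with $k$ inputs and length $K'$. The other picks a circuit $\mathcal D$ of size $s$, or its negation, and receives $\mathcal D(\varphi)-\mathcal D(\psi)$.

Suppose the value of this game exceeds $\varepsilon$. Then some distribution over $\mathcal D$ satisfies

$$\min_\varphi\mathbb E\,\mathcal D(\varphi)-\max_\psi\mathbb E\,\mathcal D(\psi)>\varepsilon.$$

By Hoeffding's inequality and a union bound, a threshold of $O(K'/\varepsilon^2)$ sampled circuits separates every $\varphi$ from every $\psi$. Apply it to $\mathrm{poly}(K)$ independent isolations, take the disjunction, and fix the coins. This decides satisfiability in size $s\varepsilon^{-2}K^{C_0}$, contrary to the hypothesis.

So the value is at most $\varepsilon$. The marginals of the first player's optimal strategy are distributions $\mathcal Y$ on uniquely satisfiable circuits and $\mathcal U$ on unsatisfiable ones. Circuits of size $s$ have advantage at most $\varepsilon$ on them.

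**The gadget.** The description is a list $\varphi_1,\dots,\varphi_{\kappa b}$, and

$$S=\{(j,z):\varphi_j(z)=1\}.$$

Choose a uniformly random set $U$ of $\kappa(b-a)$ positions. Draw the entries outside $U$ independently from $\mathcal Y$. Draw those in $U$ independently from $\mathcal U$ in mode $0$, and from $\mathcal Y$ in mode $1$. Then $|S|=\kappa a$ in mode $0$ and $|S|=\kappa b$ in mode $1$.

In either mode, $N$ uniform elements of $S$ have distinct positions except with probability $N^2/(2\kappa)$. Condition on this event. By symmetry, the observer's view in both modes can then be generated as follows:

1. Choose $N$ distinct positions uniformly.
2. Choose $U$ uniformly among the remaining positions.
3. Draw the list, and reveal it together with the $N$ positions and their satisfying assignments.

The modes now differ only in the entries indexed by $U$, and no assignments are revealed for those entries. Replacing them one at a time changes the acceptance probability by at most $\kappa b\varepsilon$. Undoing the conditioning adds at most $N^2/\kappa$. ∎

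## B Proof of Lemma 4.3 (succinct gadgets)

The construction uses the commitments and quadratic proofs of Groth et al. (2006) and Groth and Sahai (2008). We choose the equations so that honest proofs are uniform on the set of accepted proofs, and we count that set.

**Equations with a prescribed number of roots.** In the $\nu=2i+1$ variables $f,s_1,t_1,\dots,s_i,t_i$, consider the quadratic map $F$ with components

$$f^2-f,\qquad t_j-fs_j,\qquad s_jt_j-s_j\qquad(1\le j\le i).$$

Over any field, $f=0$ forces $s_j=t_j=0$, while $f=1$ allows $s_j=t_j\in\{0,1\}$. So $F$ has $k=2^i+1$ roots, all in $\{0,1\}^\nu$. Replacing $f^2-f$ by $f-1$ gives a map with $k=2^i$ roots.

In both cases the Jacobian $DF$ is block triangular. At a root, its first diagonal entry is $\pm1$, and the block for $(s_j,t_j)$ has determinant $1-fs_j-t_j=1-2t_j=\pm1$. Thus $DF$ is invertible at every root, over every field.

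**The set.** Take a key $g^\sigma$, where $\sigma$ is either a unit modulo $r$ or $r_1$ times a unit. Define

$$S_F=\{(g^u,g^v):u,v\in\mathbb Z_r^\nu,\ F(u)=\sigma v\}.$$

Since $F$ is quadratic, the pairing computes $\mathbf e(g,g)^{F_j(u)}$ from $g^u$. Comparing this with $\mathbf e(g^\sigma,g^{v_j})$ for each $j$ tests membership in polynomial time.

If $\sigma$ is a unit, then $u$ determines $v$, so $|S_F|=r^\nu$. Otherwise, modulo $r_1$ the vector $u$ is one of the $k$ roots and $v$ is free, while modulo $r_2$ the vector $u$ is free and determines $v$. By the Chinese remainder theorem, $|S_F|=kr^\nu$.

**Sampling from the set.** Choose a uniform root $z$ and a uniform $\zeta\in\mathbb Z_r^\nu$. With $F^{(2)}$ the homogeneous quadratic part of $F$, put

$$u=z+\sigma\zeta,\qquad v=DF(z)\zeta+\sigma F^{(2)}(\zeta).$$

Then $F(u)=\sigma v$, and $(g^u,g^v)$ can be computed from $g$ and $g^\sigma$.

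Modulo a prime factor of $r$ that does not divide $\sigma$, the vector $u$ is uniform and independent of $z$, and it determines $v$. Modulo a prime factor that divides $\sigma$, we have $u=z$, and $v=DF(z)\zeta$ is uniform and independent of $z$. The residues of $\zeta$ modulo the two primes are independent. So for both kinds of key, the same polynomial-time procedure samples uniformly from $S_F$.

**The gadget.** Generate two independent groups and keys, with orders $r$ and $r'$. Use the first for the map with $2^i+1$ roots and the second for the map with $2^i$ roots. Let $S$ be the product of the two sets, and let $\kappa=(rr')^\nu$.

- In mode $0$, only the first exponent is a unit, so $|S|=\kappa2^i$.
- In mode $1$, only the second exponent is a unit, so $|S|=\kappa(2^i+1)$.

The description, the number $\kappa$, and any polynomial number of uniform elements can all be generated from the keys. Two applications of Assumption 2.2 therefore give the hiding property. ∎

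## C Proof of Proposition 5.1

Define the averaged squared Hellinger distance

$$\mathsf H(\tau)=1-\mathbb E_{\bar p}\Big[\sqrt{\eta_*\eta_\tau}+\sqrt{(1-\eta_*)(1-\eta_\tau)}\Big].$$

On $\Theta\times[-B,B]$ we have $|\ell_\tau|\le2B$. Both $\log\eta_\tau$ and $\log(1-\eta_\tau)$ are $1$-Lipschitz in $\ell_\tau$, so the Bernoulli likelihood ratios in (2.1) are at most $e^{4B}$. When a likelihood ratio is bounded by $\Lambda$, the KL divergence is at most $4+2\log\Lambda$ times the squared Hellinger distance (Birgé and Massart, 1998, Lemma 5). Hence

$$L(\tau)-L(\tau_*)\le12B\,\mathsf H(\tau).$$

Take a $1/N$-net of $\Theta\times[-B,B]$ in the seminorm $\sup_x|\ell_\tau(x)|$, with at most $(5BN)^{d+1}$ points. Put $u=(d+1)\log(5BN)+\log(1/\delta)$. Apply Lemma 5.1 with $s=1/2$, Markov's inequality and a union bound. With probability at least $1-\delta$, every point of the net satisfies

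$$N\,\mathsf H(\tau)\le\tfrac N2\big(L_N(\tau)-L_N(\tau_*)\big)+u.$$

The net point $\tau$ nearest to $\hat\tau$ has $L_N(\tau)-L_N(\tau_*)\le2/N$, so $\mathsf H(\tau)\le(u+1)/N$. Therefore

$$\Delta(\hat\theta)\le L(\tau)-L(\tau_*)+\frac1N\le\frac{13B(u+1)}N.\qquad∎$$

## D Proof of Theorem 6.1, item 3

Take $m=n\lceil6e^{(R+1)^2/2}\rceil$. At $t\in\{R,R+1\}$ we have

$$Q(T=t)\ge e^{-(R+1)^2/2}/6,\qquad P_*(T=t)=\Omega(1).$$

The first bound gives $\eta_*\le1/2$ at both values.

Suppose $|\theta-\theta_*|\ge1/2$. For every $\alpha$, we then have $|\ell_\tau-\ell_{\tau_*}|\ge1/4$ at one of these two values of $t$. As a function of $\ell_\tau$, the divergence $\mathrm{kl}(\eta_*,\eta_\tau)$ is convex and minimized at $\ell_{\tau_*}$. Within distance $1/4$ of that point, its second derivative satisfies $\eta_\tau(1-\eta_\tau)\ge e^{-1/4}\eta_*/2$. So $\mathrm{kl}(\eta_*,\eta_\tau)=\Omega(\eta_*)$ at this value of $t$. Since $N\bar p\,\eta_*=np_*$, equation (2.1) gives $N\Delta(\theta)=\Omega(n)$.

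On the other hand, Proposition 5.1 gives $N\Delta(\hat\theta)=O(R^2(R^2+\log n))$ with probability at least $2/3$. Taking $n$ to be a large constant times $R^4$ therefore forces $|\hat\theta-\theta_*|<1/2$.

To compute $\hat\theta$, evaluate $T$ on the $N=e^{R^2/2+O(R)}$ points and form the two histograms. What remains is a convex problem in two variables with $O(R)$ terms. The ellipsoid method solves it to accuracy $N^{-2}$ in time $\mathrm{poly}(R)$. ∎
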